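Claude

*Autonomous unpublished manuscript*

Mechanics

# Detuning of Branched Vibrational Systems and Continuity of the Green Function on a Regular Tree

**Abstract.** We consider Jacobi matrices on the regular tree of degree $d\ge3$ whose coefficients have an automorphism-invariant law and bounded logarithmic moments. We prove that the diagonal Green function, as a random variable, is continuous up to the real axis, jointly in the spectral parameter and in the law. This holds at every point $\lambda$ for which $\mathbf E\log|b_o-\lambda|>-\infty$, where $b_o$ is a diagonal entry. Neither independence nor weak disorder is assumed. It follows that in the ergodic case the absolutely continuous spectrum has an open essential support. For bounded coefficients we determine which of these points can be placed in a spectral gap by a change that is small in probability. At the remaining ones, finite regular networks of large girth with bounded parameters have a positive detuning cost per mass, however narrow the zone.

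**1.** Consider a system $Q$ of $m$ masses $I_v$, placed at the vertices of a $d$-regular graph and joined along its edges by springs of stiffness $u_{vw}$. The squares of its natural frequencies are the eigenvalues of the Jacobi matrix

$$
(H\psi)_v=b_v\psi_v-\sum_{w\sim v}a_{vw}\psi_w, \tag{1}
$$

where $a_{vw}=u_{vw}/\sqrt{I_vI_w}$ and $b_v=I_v^{-1}\sum_w u_{vw}$. To **detune** $Q$ from a zone is to change its parameters so that no eigenvalue remains there. The **cost** $F$ is the sum of the squared changes.

For a shafting and the zone $(0,\beta)$, Glazman and Mitin ([1]) reduced the minimization of $F$ to convex programming. Their argument does not apply to an interior zone $(\lambda-\delta,\lambda+\delta)$, and there the first question is whether a narrow zone can be cleared cheaply. For an infinite homogeneous shaft it can, by a weak periodic modulation. We study the question for $d\ge3$ and graphs without short cycles, whose local model is a tree.

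The designer chooses the change after the frequency is known. The change may therefore be arbitrarily correlated, it is small only on average, and a result valid for almost every frequency says nothing about it. What is needed is a continuity theorem at each fixed frequency. We state one in No. 2 and prove it in Nos. 3–5. Its consequences for the spectrum are given in No. 6, and those for detuning in Nos. 7 and 8.

**2.** Let $T$ be the regular tree of degree $d\ge3$, with a marked vertex $o$. A **stationary matrix** is a random operator (1) in $\ell^2(T)$, with $a_{vw}=a_{wv}>0$ and real $b_v$, such that:

- its law is invariant under all automorphisms of $T$;
- it is almost surely essentially self-adjoint on finitely supported functions (this is automatic for bounded $a$);
- the moment $\Lambda(H)=\mathbf E\big(|\log a_{ow}|+\log(1+|b_o|)\big)$, $w\sim o$, is finite.

We write $H_n\to H$ if the finite-dimensional distributions of the coefficients converge weakly and $\sup_n\Lambda(H_n)<\infty$.

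A real point $\lambda$ is called **regular** for $H$ if $\mathbf E\log|b_o-\lambda|>-\infty$. By Fubini's theorem almost every point is regular. If $b_o$ has a bounded density, every point is regular. If $b_o$ takes finitely many values, only these values are excluded.

Put $G(z)=(H-z)^{-1}$, and let $\mathcal G(z)$ be the family of entries $G_{vw}(z)$ with $v=w$ or $v\sim w$.

**Theorem 1.** *Let $d\ge3$, and let $\lambda$ be regular for a stationary matrix $H$. There is a family $\mathcal G(\lambda)$ of almost surely finite measurable functions of $H$ with the following property. Whenever $H_n\to H$, $z_n\to\lambda$ and $\operatorname{Im}z_n>0$, the pair $(H_n,\mathcal G_n(z_n))$ converges in distribution to $(H,\mathcal G(\lambda))$. In particular, $\mathcal G(z)\to\mathcal G(\lambda)$ in probability as $z\to\lambda$ in the upper half-plane.*

The point $\lambda$ need not be regular for the $H_n$, and no relation is imposed between $\operatorname{Im}z_n$ and the distance from $H_n$ to $H$.

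Estimates uniform up to the real axis are known for independent perturbations of a homogeneous or periodic tree, beginning with Klein's theorem ([2]); see ([3]–[5]), and ([6], [7]) for recent work on weak disorder. Aizenman, Sims and Warzel ([8]) admitted weak correlations and proved continuity at zero disorder, after integration over the energy. The criteria of ([9]) reach strong disorder, for independent potentials with a regular distribution. In Theorem 1 the limiting matrix may be strongly disordered, the dependence is unrestricted, and the energy is fixed.

From ([8]) we take the plan of combining compactness with a uniqueness statement. Our uniqueness proof compares a star with its edges by means of the monotonicity of Fisher information. This idea is due to Backhausz and Szegedy ([10]), who used it to prove Gaussianity of eigenvectors of random regular graphs.

The restrictions on $d$ and $\lambda$ cannot be dropped. For $d=2$, arbitrarily small periodic potentials open gaps at a dense set of points of the band. For $d\ge3$, take $a\equiv1$ and $b=\pm\varepsilon$ on the two bipartition classes, the sign being chosen at random. Then $H^2\ge\varepsilon^2$, although for $\varepsilon=0$ the spectral density at the nonregular point $\lambda=0$ is positive.

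**3.** Fix $z$ with $\eta=\operatorname{Im}z>0$. For $v\sim w$ let $T_{vw}$ be the component of $T\setminus\{v\}$ containing $w$. Let $\zeta_{vw}$ be $a_{vw}$ times the diagonal entry at $w$ of the resolvent of the restriction of $H$ to $T_{vw}$. Then $\operatorname{Im}\zeta_{vw}>0$ and

$$
G_{xw}=G_{xv}\zeta_{vw}\qquad(x\notin T_{vw}). \tag{2}
$$

On the edge $vw$ put $t=\zeta_{vw}\zeta_{wv}$ and $X=t/(1-t)$. The usual Schur complement formulas (see, for example, ([11])) give

$$
\begin{gathered}
\zeta_{vw}=a_{vw}(1-t)G_{ww},\qquad a_{vw}G_{vw}=X,\\
a_{vw}^2G_{vv}G_{ww}=X(1+X),\qquad (b_v-z)G_{vv}=1+\sum_{w\sim v}X_{vw}.
\end{gathered}\tag{3}
$$

We shall work with linear functionals $\xi$ of finitely many values of a function on $T$. Evaluation at $v$ is denoted by $\psi_v$, and we set

$$
\mathcal E_{vw}=\operatorname{span}(\psi_v,\psi_w),\qquad f_v=(b_v-z)\psi_v-\sum_{w\sim v}a_{vw}\psi_w .
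$$

Introduce the Hermitian form $\Gamma(\xi)=\eta\sum_x|\xi(G_{\cdot x})|^2$. Its matrix $\Gamma(\psi_v,\psi_w)=\operatorname{Im}G_{vw}$ is real, and $\Gamma(f_v)=\eta$. Put

$$
\sigma_v^2=\Gamma(\psi_v),\qquad \epsilon_{vw}=1-\frac{\Gamma(\psi_v,\psi_w)^2}{\sigma_v^2\sigma_w^2},\qquad N_v=\|(H-z)\delta_v\|^2 .
$$

For a vector $c$ supported in a finite set $S$ we have $\|c\|^2\le\|Gc\|\,\|(H-\bar z)c\|$. Hence the eigenvalues of the matrix of $\Gamma$ on $S$ lie between $\eta/\sum_{v\in S}N_v$ and $1/\eta$. In particular, their logarithms are integrable, and $\eta\le N_v\sigma_v^2$.

Let $S_v$ be the star consisting of $v$ and its neighbours. By (2), the columns $G_{\cdot x}$ with $x\in T_{vw}$ are proportional to one another on $S_v$. Their total contribution to $\Gamma$ on the star is therefore $|\xi(h_{vw})|^2$ for a single vector $h_{vw}\in\mathbb C^{S_v}$. Put also $h_{vv}=\sqrt\eta\,G_{\cdot v}|_{S_v}$, and let $p_{vw}$ be the restriction of $h_{vw}$ to the edge $vw$. Then $p_{wv}(w)=\zeta_{vw}p_{wv}(v)$.

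These vectors have the following properties for all $v\sim w$, with $\kappa_{vw}=1$.

1°. $f_v(h_{vw})=0$, and the form $\Gamma_v(\xi)=\sum_{k\in S_v}|\xi(h_{vk})|^2$ has a real matrix.

2°. The vectors $p_{vw}$, $p_{wv}$ are linearly independent, and

$$
\sum_{k\in S_v,\ k\ne w}|\xi(h_{vk})|^2=\kappa_{vw}|\xi(p_{wv})|^2\qquad(\xi\in\mathcal E_{vw}).
$$

3°. $\operatorname{Im}\big(p_{wv}(w)\overline{p_{wv}(v)}\big)\ge0$.

Any family of vectors satisfying 1°–3°, with positive numbers $\kappa_{vw}=1/\kappa_{wv}$, will be called a **field** at $z$. Here $z$ may also be real. Each vector is considered up to a factor of modulus one. By 2°, the forms $\Gamma_v$ and $\Gamma_w$ are positive definite and proportional on $\mathcal E_{vw}$.

With $p=p_{vw}$ and $q=p_{wv}$, formulas (3) become

$$
G_{vv}=\frac{p(v)q(v)}D,\qquad G_{vw}=\frac{p(v)q(w)}D,\qquad D=a_{vw}\big(p(w)q(v)-p(v)q(w)\big). \tag{4}
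$$

These expressions depend only on the directions of $p$ and $q$. They are finite for every field.

We need one fact from linear algebra, which underlies the operator concavity of the logarithm. Let $\Gamma,\Gamma'$ be positive definite forms on a finite-dimensional space $\mathcal E$ of functionals, and define $R$ by $\Gamma'(\xi,\xi')=\Gamma(R\xi,\xi')$. For a vector $h$ define $\xi_h\in\mathcal E$ by $\xi(h)=\Gamma(\xi,\xi_h)$. If $\Gamma(\xi_h)=1$, call $h$ a **unit vector** and put

$$
L(h)=\Gamma\big((\log R)\xi_h,\xi_h\big).
$$

Since $\log x=\int_0^\infty\big((1+s)^{-1}-(x+s)^{-1}\big)ds$, we have

$$
L(h)=\int_0^\infty\Big(\frac1{1+s}-\max_{\xi\in\mathcal E}\big\{2\operatorname{Re}\xi(h)-\Gamma'(\xi)-s\Gamma(\xi)\big\}\Big)ds. \tag{5}
$$

The maximum is attained only at $\xi=(R+s)^{-1}\xi_h$. Formula (5) shows that $L(h)$ does not decrease when $\mathcal E$ is replaced by a subspace and the forms by larger ones, provided that $h$ remains a unit vector. Further, if $\Gamma(\xi)=\sum_k|\xi(h_k)|^2$ with exactly $\dim\mathcal E$ terms, then the $\xi_{h_k}$ form an orthonormal basis. In that case all the $h_k$ are unit vectors and

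$$
\sum_kL(h_k)=\log\det R. \tag{6}
$$

**4.** The following estimate prevents the fields from degenerating as $\eta\to0$.

**Lemma.** *For a stationary matrix $H$ and $\operatorname{Im}z>0$,*

$$
\mathbf E\log\frac1{\epsilon_{vw}}\le C,\qquad \mathbf E\log_+\frac{|b_v-z|\,\sigma_v}{\sigma_w}\le C\qquad(v\sim w), \tag{7}
$$

*where $C$ depends only on $d$ and on upper bounds for $\Lambda(H)$ and $|z|$.*

Proof. Put $\mu=\mathbf E\log\sigma_v^2$ and $\ell=\mathbf E\log(1/\epsilon_{vw})\ge0$. Let $\Delta_v$ be the determinant of the matrix of $\Gamma$ on $S_v$. We estimate it from both sides.

Take for $\Gamma'$ the Euclidean form and apply (6) to the $d+1$ vectors $h_{vk}$. In the term $h_{vw}$ replace the space of all functionals on the star by $\mathcal E_{vw}$, and in the term $h_{vv}$ by the line $\mathbb Cf_v$. The vectors remain unit vectors, so

$$
-\log\Delta_v\le\sum_{w\sim v}L(p_{vw})+\log(N_v/\eta).
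$$

By (6) on an edge, $L(p_{vw})+L(p_{wv})=-\log(\sigma_v^2\sigma_w^2\epsilon_{vw})$. The two terms have the same expectation, because the edge can be reversed by an automorphism. Thus

$$
\mathbf E\log(\Delta_v/\eta)\ge\tfrac d2(2\mu-\ell)-\mathbf E\log N_v .
$$

For the upper bound, let $\phi_w$ be the component of $\psi_w$ that is $\Gamma$-orthogonal to $\psi_v$. Then $\Gamma(\phi_w)=\sigma_w^2\epsilon_{vw}$. For a neighbour $k$ of $v$, Hadamard's inequality in the basis $\psi_v$, $f_v$, $\phi_w$ $(w\ne k)$ gives

$$
a_{vk}^2\Delta_v\le\eta\,\sigma_v^2\prod_{w\ne k}\sigma_w^2\epsilon_{vw}.
$$

Choose the $k$ for which $y_k=a_{vk}^2\sigma_k^2\epsilon_{vk}$ is largest. We obtain

$$
\mathbf E\log(\Delta_v/\eta)\le(d+1)\mu-d\ell-\mathbf E\log\max_ky_k .
$$

Since $\mathbf E\log y_w=\mathbf E\log a_{vw}^2+\mu-\ell$, the two bounds together yield

$$
\Big(\frac d2-1\Big)\ell+\mathbf E\log\frac{\max_ky_k}{y_w}\le\mathbf E\log N_v-\mathbf E\log a_{vw}^2 .
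$$

Both terms on the left are nonnegative, and $d\ge3$. This proves the first inequality in (7), and also a bound for $\mathbf E\log(\max_{k\sim v}\sigma_k/\sigma_w)$. The second inequality now follows from the triangle inequality for $\Gamma^{1/2}$:

$$
|b_v-z|\,\sigma_v\le\sqrt\eta+\sum_{k\sim v}a_{vk}\sigma_k\le\sqrt{N_w}\,\sigma_w+\sum_{k\sim v}a_{vk}\sigma_k .\qquad\square
$$

**5.** We turn to fields at a real point. Denote by $\chi_{vw}$ the ratio of the larger to the smaller eigenvalue of the $2\times2$ matrix of $\Gamma_v$ on the edge $vw$.

**Theorem 2.** *Let $d\ge3$, let $\lambda$ be real, and let $b_o\ne\lambda$ almost surely. Let $h$, $h'$ be two random fields at $\lambda$ for the same matrix $H$, the law of $(H,h,h')$ being invariant under automorphisms. If $\mathbf E\log\chi_{vw}$ and $\mathbf E\log\chi'_{vw}$ are finite, then almost surely $p_{vw}$ and $p'_{vw}$ are proportional for all $v\sim w$.*

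Proof. Let $W_v\subset\mathbb C^{S_v}$ be the $d$-dimensional space defined by $f_v=0$. Define $\xi_{vw}\in\mathcal E_{vw}$ by $\xi_{vw}(p_{vw})=1$ and $\xi_{vw}(p_{wv})=0$. By 2°, $\xi_{vw}$ annihilates every $h_{vk}$ with $k\ne w$. Hence the $h_{vw}$, $w\sim v$, form a basis of $W_v$, and the $\xi_{vw}$ form the dual basis. The latter is orthonormal for the form

$$
\Gamma_v^\circ(\xi)=\sum_{w\sim v}|\xi(h_{vw})|^2=\Gamma_v(\xi)-|\xi(h_{vv})|^2
$$

on $W_v^*$. The planes $\mathcal E_{vw}$ embed in $W_v^*$. Since $d\ge3$, any two of them intersect there in the line $\mathbb C\psi_v$. The same remarks apply to $h'$.

We must show that $\xi_{vw}$ and $\xi'_{vw}$ are proportional. If they are, we say that the fields **agree** at $(v,w)$.

a) *A conserved flow.* Put $A_{vw}=L(p_{vw})+L'(p'_{vw})$. Here $L$ is computed on $\mathcal E_{vw}$ for the pair of forms $(\Gamma_v,\Gamma'_v)$, and $L'$ for the same pair in the opposite order.

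Rescaling either field changes the two terms by opposite amounts. We may therefore compute $A_{vw}$ and $A_{wv}$ with the same normalization, and (6) gives $A_{vw}+A_{wv}=0$. The two terms lie between the logarithms of the extreme eigenvalues of an operator and of its inverse, respectively. Hence

$$
|A_{vw}|\le\log\chi_{vw}+\log\chi'_{vw}.
$$

Invariance under reversal of the edge now gives $\mathbf EA_{vw}=0$.

Let $R$ be the operator on $W_v^*$ associated with $(\Gamma_v^\circ,\Gamma_v'^\circ)$. In passing from this pair on $W_v^*$ to $(\Gamma_v,\Gamma'_v)$ on $\mathcal E_{vw}$, we shrink the space and enlarge the forms. By (5) and (6),

$$
\sum_{w\sim v}L(p_{vw})\ge\log\det R,\qquad\sum_{w\sim v}L'(p'_{vw})\ge-\log\det R .
$$

Thus $\sum_wA_{vw}\ge0$. This sum has mean zero, so almost surely every comparison just made is an equality.

The maxima in (5) are continuous in $s$, so they coincide for all $s>0$. Consequently $(R+s)^{-1}\xi_{vw}$ belongs to $\mathcal E_{vw}$ and, as an element of this plane, annihilates $h_{vv}$ and $h'_{vv}$. The same holds for $(R^{-1}+s)^{-1}\xi'_{vw}$. Let $Z_w$ be the smallest $R$-invariant subspace containing $\xi_{vw}$ and $\xi'_{vw}$. We have proved that

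$$
Z_w\subset\mathcal E_{vw},\qquad Z_w\ \text{annihilates}\ h_{vv}\ \text{and}\ h'_{vv}. \tag{8}
$$

The rest of the argument is deterministic.

b) *The alternative at one vertex.* Fix $v$ and write $\xi_w=\xi_{vw}$. Let $\mathcal B$ be the set of neighbours $w$ with $Z_w=\mathcal E_{vw}$. For $w\notin\mathcal B$ the functionals $\xi_w$, $\xi'_w$ are proportional eigenvectors of $R$. So if $\mathcal B$ is empty, the fields agree at every $(v,w)$.

Suppose that $\mathcal B$ is not empty. Note that an $R$-invariant subspace has the same orthogonal complement for both forms. If $\mathcal B$ consisted of a single $w$, then $\xi_w$ and $\xi'_w$ would lie in the invariant line orthogonal to the other $d-1$ basis vectors, which is impossible. Hence two of the planes are invariant, and $\psi_v$ is an eigenvector of $R$, with eigenvalue $\alpha_0$, say.

Let $\phi_w$ be the component of $\psi_w$ orthogonal to $\psi_v$; it is the same for both forms. These components span the orthogonal complement of $\psi_v$, and the only linear relation between them is

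$$
\sum_{w\sim v}a_{vw}\phi_w=0. \tag{9}
$$

For $w\in\mathcal B$, $\phi_w$ is an eigenvector of $R$.

If $k\notin\mathcal B$, then $\xi_k$ is not proportional to $\psi_v$. Otherwise $\xi_w$ and $\xi'_w$ would be proportional to $\phi_w$ for all $w\ne k$, and $\mathcal B$ would be empty. So $\mathcal E_{vk}$ is spanned by two eigenvectors and is invariant as well. Thus all the $\phi_w$ are eigenvectors, and by (9) they have a common eigenvalue $\alpha_1$.

Consider the numbers $\omega_{jk}=-\Gamma_v^\circ(\phi_j,\phi_k)/\Gamma_v^\circ(\psi_v)$ for $j\ne k$. For the second field they are multiplied by $\alpha_1/\alpha_0$. There are two possibilities.

- Some $\xi_k$ is proportional to $\psi_v$. Then the other $\xi_j$ are proportional to $\phi_j$, and by (9), $\omega_{ij}\ne0$ exactly when $k\in\{i,j\}$.
- Each $\xi_w$ is proportional to $\phi_w-\gamma_w\psi_v$ for some $\gamma_w\in\mathbb C$. Orthogonality gives $\omega_{jk}=\gamma_j\bar\gamma_k$. No $\gamma_w$ vanishes, since by (9) no $\phi_w$ is orthogonal to all the others.

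As $d\ge3$, the pattern of zeros of $\omega$ determines which possibility occurs, and determines the index $k$ in the first. So both fields fall under the same possibility. The first would make $\mathcal B$ empty. In the second,

$$
(\gamma'_j/\gamma_j)\overline{(\gamma'_k/\gamma_k)}=\alpha_1/\alpha_0\qquad(j\ne k).
$$

Using $d\ge3$ once more, we conclude that

$$
\gamma'_w=\tau_v\gamma_w\quad(w\sim v),\qquad|\tau_v|^2=\alpha_1/\alpha_0. \tag{10}
$$

Here $\tau_v\ne1$, for otherwise $R$ would be scalar and $\mathcal B$ empty. Hence the fields disagree at every $(v,w)$. All the $Z_w$ are then planes, and (8) gives $h_{vv}=h'_{vv}=0$.

c) *Exclusion of the second case.* Suppose the fields agree at every $(v,w)$ for some $v$. Then the dual bases $h_{vw}$, $h'_{vw}$ are proportional term by term, so the fields also agree at each $(w,v)$. By b), agreement spreads over the whole tree.

It remains to exclude the possibility that (10), with $\tau_v\neq1$, holds at every vertex. In that case $\Gamma_v=\Gamma_v^\circ$ and $\Gamma'_v=\Gamma_v'^\circ$ everywhere. By 1°,

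$$
(b_v-\lambda)\Gamma_v(\psi_v)=\sum_{w\sim v}a_{vw}\Gamma_v(\psi_w,\psi_v).
$$

As $b_v\ne\lambda$, there is an edge $vw$ on which $\psi_v$ and $\psi_w$ are not orthogonal. By b), applied at $v$ and at $w$, both are eigenvectors of the pair of forms on $\mathcal E_{vw}$. The two forms are therefore proportional on this plane, and $|\tau_v|=|\tau_w|=1$.

Rescale $\psi_v$ and $\psi_w$ by positive factors to unit length, and let $r$ be their scalar product. It is real, and $0<|r|<1$. Up to factors,

$$
\xi_{vw}=\psi_w-(r+\gamma)\psi_v,\qquad\xi'_{vw}=\psi_w-(r+\gamma')\psi_v,\qquad\gamma'=\tau_v\gamma .
$$

These functionals have the same squared length $1-r^2+|\gamma|^2$.

Since $|\tau_w|=1$, the functionals $\xi_{wv}$ and $\xi'_{wv}$ make equal angles with $\psi_w$. So do $\xi_{vw}$ and $\xi'_{vw}$, which span their orthogonal complements in the plane. This means that

$$
|1-r^2-r\gamma|=|1-r^2-r\gamma'|.
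$$

Together with $|\gamma|=|\gamma'|$, it gives $\gamma'=\gamma$ or $\gamma'=\bar\gamma$. By 3°, both numbers lie in the closed upper half-plane. Hence $\gamma'=\gamma$, contrary to $\tau_v\ne1$. $\square$

Proof of Theorem 1. Take the field of No. 3 for $(H_n,z_n)$ and divide $h_{vk}$ by $\sigma_v$. Then $\kappa_{vw}=\sigma_w^2/\sigma_v^2$. Record the field by the matrices $h_{vk}h_{vk}^*$; the sum of their traces over $k\in S_v$ is $1+\sum_w\kappa_{vw}$.

The variables $b_v^{(n)}-z_n$ converge in distribution to $b_v-\lambda$, which is almost surely nonzero. By (7) and the symmetry between $v$ and $w$, the ratios $\sigma_v/\sigma_w$ are tight in $(0,\infty)$, and $\epsilon_{vw}$ is tight in $(0,1]$. The joint laws of $H_n$ and its field are therefore tight. Every limit point is invariant and satisfies 1°–3° at $\lambda$; the independence in 2° follows from $\epsilon_{vw}>0$.

By Fatou's lemma, (7) holds for the limit with $z=\lambda$. Since $\lambda$ is regular, $\log(\sigma_v/\sigma_w)$ is integrable for the limit. So is $\log\chi_{vw}$, because

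$$
\chi_{vw}\le(\sigma_v/\sigma_w+\sigma_w/\sigma_v)^2/\epsilon_{vw}.
$$

Now take any two limit points, possibly arising from different sequences $(H_n,z_n)$. Join them so that the two fields are conditionally independent given $H$. This joining is invariant, and by Theorem 2 the two fields give the same values in (4).

Taking the same limit point twice, we see that these values are measurable functions of $H$. Denote them by $\mathcal G(\lambda)$. Taking different limit points, we see that they do not depend on the sequence. Since (4) is continuous wherever $D\ne0$, convergence in distribution follows. For $H_n=H$ it implies convergence in probability, the limit being a function of $H$. $\square$

**6.** Put

$$
\varrho(H,z)=\mathbf E\min\big(1,\operatorname{Im}G_{oo}(z)\big),
$$

where $\operatorname{Im}z>0$ or $z$ is a regular real point. A regular point $\lambda$ is called **conducting** if $\varrho(H,\lambda)>0$.

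**Theorem 3.** *Let $d\ge3$. If $H_n\to H$ and $\lambda_n\to\lambda$, where $\lambda_n$ is regular for $H_n$ and $\lambda$ for $H$, then $\varrho(H_n,\lambda_n)\to\varrho(H,\lambda)$. If $H$ is ergodic, there is a nonrandom open set $\Sigma$ which is almost surely an essential support of the absolutely continuous part of the spectral measure at every vertex. The regular points of $\Sigma$ are exactly the conducting points.*

Proof. For the first assertion, choose $z_n$ in the upper half-plane with $|z_n-\lambda_n|<1/n$ and $|\varrho(H_n,z_n)-\varrho(H_n,\lambda_n)|<1/n$, and apply Theorem 1.

For the second, let $\Sigma$ be the set of real $x$ at which the lower limit of $\varrho(H,z)$, as $z\to x$ with $\operatorname{Im}z>0$, is positive. This set is open. By Theorem 1 its regular points are the conducting ones.

At a regular point $\lambda$, the ratios $\operatorname{Im}G_{vv}(z)/\operatorname{Im}G_{ww}(z)$ are tight in $(0,\infty)$ as $z\to\lambda$. Hence, up to null sets, the event $\operatorname{Im}G_{vv}(\lambda)>0$ does not depend on $v$. By ergodicity it has probability zero or one. Finally, for almost every $\lambda$ the limit in probability is the usual boundary value, whose imaginary part is $\pi$ times the absolutely continuous density. Fubini's theorem completes the proof. $\square$

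Thus the absolutely continuous spectrum of an ergodic stationary matrix is the closure of an open set, and it cannot be a Cantor set. On the line it can, as the subcritical almost Mathieu operator shows ([12]).

For the Anderson model on $T$, with a bounded single-site density and a finite logarithmic moment, Theorem 3 applies at every energy and every positive disorder. The conducting phase is then open in the plane of these two parameters, and $\varrho$ tends to zero continuously at its boundary. We make no assertion about the absence of singular spectrum in $\Sigma$.

**7.** We can now decide when an infinite system admits an arbitrarily small detuning. In this section the entries $a$ and $b$ may be varied independently.

**Theorem 4.** *Let $d\ge3$, let $a$, $1/a$ and $b$ be bounded by a nonrandom constant, and let $\lambda$ be regular for the stationary matrix $H$. There are stationary matrices $H_n\to H$ whose spectra almost surely omit $\lambda$ if and only if $\lambda$ is not conducting. In that case the $H_n$ can be chosen as functions of $H$, with almost surely convergent coefficients and with nonrandom gaps around $\lambda$.*

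Proof. If such $H_n$ exist, choose $\eta_n\to0$ with $\varrho(H_n,\lambda+i\eta_n)\to0$. Theorem 1 gives $\varrho(H,\lambda)=0$.

For the converse we proceed in the spirit of the parametrization in ([1]): we prescribe the response and solve for the coefficients. Take $z=\lambda+i\eta$ with $\eta\le1/10$, and write $G_v=G_{vv}(z)$. Let $s_v$ be the sign of $\operatorname{Re}G_v$, taken to be $1$ at zero. Put

$$
\tilde G_v=s_v|G_v|,\qquad \tilde t=\theta s_vs_w|t|,\qquad\tilde X=\tilde t/(1-\tilde t).
$$

We take $\theta=1-\eta$ unless this makes $|1-\tilde t|<|1-t|/4$, in which case we take $\theta=1/4$. The exception can occur only for $|t|<2$. Hence always $|1-\tilde t|\ge|1-t|/6$.

Define real coefficients, with $\tilde a>0$, by the analogue of (3):

$$
\tilde a_{vw}^2\tilde G_v\tilde G_w=\tilde X(1+\tilde X),\qquad(\tilde b_v-\lambda)\tilde G_v=1+\sum_{w\sim v}\tilde X_{vw}. \tag{11}
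$$

Then $\tilde a=a\sqrt\theta\,|1-t|/|1-\tilde t|\le6a$ and $|\tilde X|\le6|X|$. For fixed $\eta$, both $|G_v|$ and $1/|G_v|$ are bounded by a nonrandom constant. So $\tilde H$ is a bounded operator with an invariant law.

a) *The gap.* Put $\tilde\zeta_{vw}=\tilde a_{vw}(1-\tilde t)\tilde G_w$. Let $K(x,y)$ be $\tilde G_x$ times the product of the $\tilde\zeta$ along the path from $x$ to $y$. From (11),

$$
\tilde a_{vw}\tilde\zeta_{vw}=\tilde X/\tilde G_v,\qquad \tilde a_{vw}/\tilde\zeta_{wv}=(1+\tilde X)/\tilde G_v .
$$

Substitution gives $(\tilde H-\lambda)K(x,\cdot)=\delta_x$. Moreover $|\tilde\zeta_{vw}|=\sqrt\theta\,|\zeta_{vw}|$, so that

$$
|K(x,y)|\le(1-\eta)^{\operatorname{dist}(x,y)/2}|G_{xy}| .
$$

We bound this kernel by Haagerup's argument ([13]). Root the tree at $o$. If $w$ is the last common ancestor of $x$ and $y$, then $G_{xy}=G_{xw}G_{wy}/G_w$. Let $Y_k$ be the matrix whose row $w$ has the entries $(1-\eta)^{k/2}|G_{wy}|$ at the descendants $y$ of $w$ at distance $k$, and zeros elsewhere. Its rows have disjoint supports, so $\|Y_k\|\le(1-\eta)^{k/2}/\eta$.

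With $Y=\sum_{k\ge0}Y_k$, the kernel $|K|$ is dominated entrywise by $(\sup_w|G_w|^{-1})\,Y^*Y$. Thus $\tilde H-\lambda$ has an inverse, with a nonrandom bound on its norm.

b) *Convergence.* Let $\eta\to0$ along a sequence on which $\mathcal G(z)\to\mathcal G(\lambda)$ almost surely. Since $\lambda$ is not conducting and $\operatorname{Im}G$ is positive semidefinite, all the limits are real. The limit of $X$ is finite, so $t$ tends to a point $t^0\ne1$ of the extended real line.

If $t^0\ne0,\infty$, then by (3) its sign is the limit of $s_vs_w$. In all cases, therefore, $s_vs_w|t|\to t^0$ and eventually $\theta=1-\eta$. It follows that $\tilde a\to a$, $\tilde X-X\to0$ and $\tilde G_v-G_v\to0$.

If $G_v$ has a nonzero limit, (11) gives $\tilde b_v\to b_v$. If $G_v\to0$, then by (3) exactly one $X_{vk}$ tends to $-1$ and the others tend to $0$. We then use the identity

$$
\tilde b_v-\lambda=\frac{\tilde a_{vk}^2\tilde G_k}{\tilde X_{vk}}+\sum_{w\sim v,\ w\ne k}\frac{\tilde a_{vw}^2\tilde G_w}{1+\tilde X_{vw}}, \tag{12}
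$$

which follows from (11), together with its analogue for $b_v-z$. Again $\tilde b_v\to b_v$.

c) *Moments.* Put $M=1+\max_{k\in S_v}|G_k|$. By (4),

$$
|G_v|\le\frac{\sigma_v}{2a_{vw}\sigma_w\sqrt{\epsilon_{vw}}}.
$$

So (7) and the regularity of $\lambda$ bound $\mathbf E\log M$ uniformly in $\eta$. With constants independent of $\eta$, (3) gives $|X|\le CM$. Also $(1+|t|)/|1-t|=|1+X|+|X|$, whence $c/M\le\tilde a\le C$.

If $|G_v|M$ is smaller than a suitable constant, (3) again places one $X_{vk}$ near $-1$ and the others near $0$. The denominators in (12) are then at least $1/2$ in modulus, and $|\tilde b_v|\le CM$. Otherwise (11) gives $|\tilde b_v|\le CM^2$. Hence $\Lambda(\tilde H)$ stays bounded. $\square$

**8.** We return to the finite systems of No. 1, and confine all masses and stiffnesses to a fixed interval $[1/B,B]$.

A finite $d$-regular system lifts to a stationary matrix on $T$ through a uniformly random covering map. The image of $o$ is chosen uniformly, and the map is extended outward by independent uniform bijections between neighbours.

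**Theorem 5.** *Let $d\ge3$. Let $Q_n$ be $d$-regular systems with $m_n$ masses, parameters in $[1/B,B]$ and girth tending to infinity, whose lifts converge to $H$. Let $\lambda$ be a regular conducting point of $H$. Then there are $c,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and all $n\ge n(\delta)$, any change of the masses and stiffnesses within $[1/B,B]$ of cost $F\le cm_n$ leaves at least $c\delta m_n$ eigenvalues in $(\lambda-\delta,\lambda+\delta)$.*

Proof. Consider the stationary laws whose coefficients obey the bounds imposed by $B$. By Theorem 1, there are a neighbourhood $\mathcal U$ of the law of $H$ in this class and numbers $c_1,\delta_0>0$ such that

$$
\varrho(H',z)\ge c_1\qquad(H'\in\mathcal U,\ |z-\lambda|<\delta_0,\ \operatorname{Im}z>0).
$$

Let $\nu'$ be the mean spectral measure of $H'$ at $o$. Integrating over $\operatorname{Re}z$ and letting $\operatorname{Im}z\to0$, we obtain

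$$
\nu'\big([\lambda-\delta/2,\lambda+\delta/2]\big)\ge c_1\delta/\pi\qquad(0<\delta<\delta_0).
$$

Lift the original and the changed system by the same covering map. Their coefficients then differ by $O(\sqrt c)$ in mean square. So for small $c$ and large $n$, the lift $H'$ of the changed system belongs to $\mathcal U$.

The moments of $\nu'$ of order less than the girth coincide with those of the eigenvalue distribution of the changed system. Both measures are supported in a fixed interval. Take a continuous function with values in $[0,1]$, equal to one on $[\lambda-\delta/2,\lambda+\delta/2]$ and to zero outside the zone. Approximating it uniformly by a polynomial, we find at least $c_1\delta m_n/(2\pi)$ eigenvalues in the zone for $n\ge n(\delta)$. It remains to take $c\le c_1/(2\pi)$. $\square$

For unit masses and stiffnesses, $H$ is the Laplacian of $T$, and Theorem 5 applies to every $\lambda$ with $0<|\lambda-d|<2\sqrt{d-1}$. The cost per mass of detuning from such a point is bounded below by a constant independent of the width of the zone. The point $\lambda=d$ is a true exception: on a bipartite graph, the masses $1\pm\varepsilon$ on the two classes clear a zone around it at cost $\varepsilon^2m$.

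## REFERENCES CITED

1. I. M. Glazman, V. N. Mitin, DAN, **169**, No. 5 (1966).
2. A. Klein, Adv. Math., **133**, 163 (1998).
3. R. Froese, D. Hasler, W. Spitzer, Comm. Math. Phys., **269**, 239 (2007).
4. M. Keller, D. Lenz, S. Warzel, J. Anal. Math., **118**, 363 (2012).
5. A. Arras, C. Bordenave, Comm. Math. Phys., **403**, 495 (2023).
6. R. Drogin, C. K. Smart, arXiv:2511.10564 (2025).
7. V. Jakšić, Y. Last, arXiv:2610.11611 (2026).
8. M. Aizenman, R. Sims, S. Warzel, Probab. Theory Relat. Fields, **136**, 363 (2006).
9. M. Aizenman, S. Warzel, J. Eur. Math. Soc., **15**, 1167 (2013).
10. Á. Backhausz, B. Szegedy, Ann. Probab., **47**, 1677 (2019).
11. N. Avni, J. Breuer, B. Simon, Adv. Math., **370**, 107241 (2020).
12. A. Avila, S. Jitomirskaya, Ann. of Math., **170**, 303 (2009).
13. U. Haagerup, Invent. Math., **50**, 279 (1979).
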